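# Nearly Optimal Nonlinear Estimation from an Approximate Effective Action

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of an arbitrary random signal from finitely many measurements with additive Gaussian errors. Eyink's variational estimator is stable but can be far from optimal. The conditional mean is optimal, but an accurate approximation of its free energy need not approximate it. We show that a suitable combination of the two has neither defect. For $0<\alpha<1$ the combined estimator is $1/(1-\alpha)$-Lipschitz in the data. In every realization it is at least as close to the true measured variables as the conditional mean would be if the errors were amplified by $1/\alpha$. Nothing is assumed about the dynamics, and the amplification factor is the best possible. For bounded measured variables, any closure that gives the free energy correctly to leading order for all data then yields a nearly optimal estimator, after a number of sweeps independent of the dimension. We construct such a closure for networks of nondegenerate diffusions with independent initial data, bounded local measurements, and smooth bounded couplings in which individual units have small influence. Its excess smoothing error per unit and per unit time is small uniformly in system size and duration, at any fixed total coupling strength.

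## 1 Introduction

Let $X(t)$, $0\le t\le T$, be the history of a stochastic system, such as a nonlinear diffusion. Suppose that finitely many functions of this history are measured. We collect them in a vector $Z=Z(X)\in\mathbb R^p$ and write the record as
$$r=Z+\rho. \tag{1}$$
The error $\rho$ is centered Gaussian and independent of $X$, and units are chosen to make its covariance the identity. The estimate with least mean-square error is $z_{\rm KSP}=E[Z\,|\,r]$. For diffusions it is given by the forward and backward equations of Kushner, Stratonovich and Pardoux (KSP) [1–3]. We denote by $\mathcal E(s)$ the least mean-square error when the error covariance is $I/s$. Thus $\mathcal E$ is nonincreasing, and $\mathcal E(1)$ is the best one can do with (1).

The KSP equations cannot be integrated for large systems. Eyink [4] proposed instead to minimize
$$\Gamma_Z[z]+\tfrac12|r-z|^2, \tag{2}$$
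where the effective action $\Gamma_Z$ is the Legendre transform of the cumulant generating function of $Z$. This amounts to imposing the data on the mean of a large ensemble rather than on each member. Its attraction is that the action can be approximated by a Rayleigh-Ritz closure. See also [5]. The stated goal of [4] was a closure scheme that remains faithful to the optimal estimator.

There are two obstacles. First, the minimizer of (2) may be poor even when computed exactly. If $Z=\pm a$ with equal probabilities and $a\to\infty$, it essentially truncates $r$ at $\pm a$. Its mean-square error tends to $1/2$, while the optimal error tends to zero.

Second, one may close the KSP equations themselves, as suggested at the end of [4]. But what can usually be proved about a variational closure is only that its *free energy*, the minimum value of its cost, is correct to leading order in the number of degrees of freedom [6–8]. This does not control the minimizer. A trial distribution can have nearly the right free energy and the wrong mean [9], for example by settling on a single improbable mode. El Alaoui and Montanari [10] likewise point out that approximate optimization need not give good estimation.

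The purpose of this paper is to remove both obstacles at once. We impose the data on each member of the ensemble with weight $\alpha^2$, and on the ensemble mean with weight
$$\kappa=\alpha(1-\alpha),\qquad 0<\alpha<1. \tag{3}$$
Let $\Gamma_*$ be the resulting cost function, and let $m$ be the optimal estimate computed from the slightly degraded record $Z+\rho/\alpha$. Our main result is that, for every signal law, every realization and every vector $z$,
$$|z-Z|^2\ \le\ |m-Z|^2+\frac2\kappa\Big(\Gamma_*[z]-\min\Gamma_*\Big). \tag{4}$$
The reason is that, with the weights (3), the mean-field term acts exactly as a spring attached to the unknown true signal. Among histories of comparable free energy it favors those nearer the truth.

For bounded $Z$, (4) reduces nearly optimal estimation to approximate free-energy minimization, with no assumption of convexity, uniqueness or mixing. We apply this to networks of diffusions with smooth bounded couplings, including double-well units on arbitrary graphs of large degree.

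Several of our ingredients are known. Costs that mix the average loss with the loss of the average are those of Q-aggregation [11,12]. The sharpest bound we know for them, Theorem 2 of [12], compares the error with an average over the prior reweighted by $\exp(-|z-Z|^2/36)$, plus a deviation term. It does not compare it with the error of the conditional mean. What is new here is the relation (3) between the weights, and the comparison (4) that results. Our estimator is a Yosida approximation of a monotone map [13], and our iteration is the conditional gradient method [14].

For large systems, Rebeschini and van Handel [15] obtained dimension-free filtering bounds under decay of correlations. El Alaoui and Montanari [10] proved near-optimality of local estimators for static models on amenable graphs, with almost any small amount of side information. Our network theorem needs neither weak total coupling nor amenability. Its proof adapts to path space the method of conditioning on a few collective variables, familiar from the static mean-field approximation [6–8].

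Part I defines the estimator, proves (4), and shows that its exchange of accuracy for stability is optimal. Part II treats closures. The longer proofs are in two appendices.

## I Variational Formulation of Nearly Optimal Estimation

**I.1. The Combined Cost Function**

Let $P$ be the law of $X$. Throughout Part I it is an arbitrary probability measure. Fix $\alpha$ and $\kappa$ as in (3), and for $h\in\mathbb R^p$ define
$$W[h]=\log\int e^{h\cdot Z-\frac{\alpha^2}2|Z|^2}dP,\qquad dP_h=e^{h\cdot Z-\frac{\alpha^2}2|Z|^2-W[h]}\,dP. \tag{5}$$
The function $W$ is finite, smooth and convex. Its gradient and Hessian are the mean and covariance of $Z$ under $P_h$. By Bayes' rule, $P_{\alpha^2y}$ is the conditional law of $X$ given a record $y$ with error covariance $I/\alpha^2$. Evaluating $\nabla W$ is therefore one KSP sweep.

We introduce the action and the Legendre gap,
$$\Gamma[z]=\sup_h\{h\cdot z-W[h]\},\qquad \Delta(z,h)=\Gamma[z]+W[h]-h\cdot z. \tag{6}$$
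The gap is nonnegative, is convex in $z$, and vanishes exactly when $z=\nabla W[h]$.

Write $H(Q|P)$ for relative entropy and $z_Q$ for the mean of $Z$ under $Q$. The entropy inequality gives $(h'-h)\cdot z_Q\le H(Q|P_h)+W[h']-W[h]$ for every $h'$. Taking the supremum over $h'$ yields
$$\Delta(z_Q,h)\le H(Q|P_h). \tag{7}$$

Our cost function is
$$\Gamma_*[z]=\Gamma[z]-\alpha^2\,r\cdot z+\frac\kappa2|r-z|^2. \tag{8}$$
Up to a constant, the first two terms are the effective action of $Z$ in the conditional ensemble $P_{\alpha^2r}$. Thus (8) has the form (2), applied to an ensemble that has already assimilated most of the data.

Since $\alpha^2+\kappa=\alpha$, the square in (8) can be completed about any point $x\in\mathbb R^p$:
$$\Gamma_*[z]=\Delta\big(z,h(x)\big)+\frac\kappa2|z-x|^2+c(x),\qquad h(x):=\alpha r-\kappa x. \tag{9}$$
Here $c(x)$ does not depend on $z$. Indeed, both sides equal $\Gamma[z]-\alpha r\cdot z+\frac\kappa2|z|^2$ up to a constant. We shall use (9) with three choices of $x$: the estimate, the truth, and the current iterate.

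**I.2. Comparison with the Optimal Estimator**

Let $X^\dagger$ be the history that actually occurred and let $z^\dagger=Z(X^\dagger)$, so that $r=z^\dagger+\rho$. Then
$$h^\dagger:=h(z^\dagger)=\alpha^2\big(z^\dagger+\rho/\alpha\big). \tag{10}$$
It follows that $P_{h^\dagger}$ is the exact conditional law for the same history observed with amplified error $\rho/\alpha$. Its mean is $m=\nabla W[h^\dagger]$. The observer cannot form this degraded record, and we use it only for comparison.

**Theorem 1.** *For every law $P$, every $X^\dagger$ and every $\rho$, the following hold.*

*(a) $\Gamma_*$ has a unique minimizer $z_*$. It is the unique solution of*
$$z_*=\nabla W[\alpha r-\kappa z_*], \tag{11}$$
*and $r\mapsto z_*$ is Lipschitz with constant $1/(1-\alpha)$.*

*(b) If $\Gamma_*[z]\le\min\Gamma_*+\eta$, then*
$$|z-z^\dagger|^2\le|m-z^\dagger|^2+2\eta/\kappa. \tag{12}$$

*(c) The ensemble $P_*=P_{h(z_*)}$ satisfies*
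$$|m-z^\dagger|^2=|z_*-z^\dagger|^2+|z_*-m|^2+\frac2\kappa\big[H(P_*|P_{h^\dagger})+H(P_{h^\dagger}|P_*)\big]. \tag{13}$$
*With the densities given by (5), $dP_*/dP_{h^\dagger}\ge1$ at $X^\dagger$.*

*Proof.* The function $x\mapsto W[h(x)]+\frac\kappa2|x|^2$ is smooth and strongly convex, so it has exactly one critical point. The equation for that point is (11). Taking $x=z_*$ in (9), the two nonconstant terms are nonnegative and vanish together only at $z=z_*$. Hence $z_*$ is the unique minimizer.

For two records $r,r'$, monotonicity of $\nabla W$ gives
$$(z_*-z_*')\cdot\big[\alpha(r-r')-\kappa(z_*-z_*')\big]\ge0.$$
Therefore $|z_*-z_*'|\le(\alpha/\kappa)|r-r'|$, which proves (a).

For (b), take $x=z^\dagger$ in (9). Since $\Delta\ge0$ and $\Delta(m,h^\dagger)=0$,
$$\frac\kappa2|z-z^\dagger|^2\le\Gamma_*[z]-c(z^\dagger)\le\Gamma_*[m]+\eta-c(z^\dagger)=\frac\kappa2|m-z^\dagger|^2+\eta.$$

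For (c), put $e=z^\dagger-z_*$, so that $h(z_*)-h^\dagger=\kappa e$. Then $\log(dP_*/dP_{h^\dagger})=\kappa\,e\cdot Z-b$ for a constant $b$, and consequently
$$H(P_*|P_{h^\dagger})=\kappa\,e\cdot z_*-b,\qquad H(P_{h^\dagger}|P_*)=b-\kappa\,e\cdot m.$$
The sum of the two entropies is $\kappa\,e\cdot(z_*-m)$. Expanding $|e+(z_*-m)|^2$ gives (13). At $X^\dagger$ the logarithm of the density is
$$\kappa\,e\cdot z^\dagger-b=H(P_*|P_{h^\dagger})+\kappa|e|^2\ge0.\qquad\square$$

As stated, this is a smoothing result. For filtering, take $P$ to be the law conditioned on the earlier measurements and $Z$ to be the latest measured variables. The comparison is then with the optimal filter for which only the latest error is amplified.

Part (c) concerns the whole history, including unmeasured variables and future times. It says that $P_*$ assigns the true history at least as much probability density as the comparison ensemble does. We make no mean-square claim for unmeasured variables.

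**I.3. Mean-Square Error and Ensemble Dispersion**

In [4] the dispersion is obtained from the inverse Hessian of the cost. For (8) the corresponding matrix is
$$C_*=C(I+\kappa C)^{-1},\qquad C=\nabla^2W[h(z_*)].$$

**Corollary 2.** *Assume (1) and $E|Z|^2<\infty$. Let $z$ be an estimator with $\Gamma_*[z]\le\min\Gamma_*+\eta$, where $\eta$ may be random. Then*
$$E|z-z_{\rm KSP}|^2=E|z-Z|^2-\mathcal E(1)\le\mathcal E(\alpha^2)-\mathcal E(1)+\frac{2E\eta}\kappa. \tag{14}$$
*Moreover,*
$$\big|E\,{\rm Tr}\,C_*-\mathcal E(\alpha^2)\big|\le\alpha^{-1}\sqrt{p\,[\mathcal E(\alpha^2)-\mathcal E(1)]}. \tag{15}$$

*Proof.* The equality in (14) is the orthogonality property of the conditional mean. The inequality is the average of (12).

Differentiating (11) gives $\partial z_*/\partial r=\alpha C_*$. Gaussian integration by parts then gives $E\,\rho\cdot z_*=\alpha E\,{\rm Tr}\,C_*$. With $y=Z+\rho/\alpha$ and $m=E[Z|y]$, we also have
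$$E\,\rho\cdot m=\alpha E\,(y-Z)\cdot(m-Z)=\alpha\,\mathcal E(\alpha^2).$$
By (13), $E|z_*-m|^2\le\mathcal E(\alpha^2)-\mathcal E(1)$. Since $E|\rho|^2=p$, the Cauchy-Schwarz inequality yields (15). $\square$

The difference $\mathcal E(\alpha^2)-\mathcal E(1)$ may be large if the optimal error has a sharp threshold at the actual noise level. This can happen only at exceptional noise levels.

To see this, let $z^{(s)}$ be the estimator for error covariance $I/s$, constructed after rescaling the record by $\sqrt s$. Suppose that $E\eta\le\bar\eta$ for $1\le s\le e$, and put $v=E|Z-EZ|^2$. Since $0\le\mathcal E\le v$, a change of variables gives
$$\int_1^e[\mathcal E(\alpha^2s)-\mathcal E(s)]\frac{ds}s\le\int_{\alpha^2}^1\mathcal E(s)\frac{ds}s\le2v\log\frac1\alpha.$$
If $0<\bar\eta\le v/4$ and $1-\alpha=\sqrt{\bar\eta/v}$, then (14) implies
$$\int_1^eE\big|z^{(s)}-z^{(s)}_{\rm KSP}\big|^2\,\frac{ds}s\le 2v\log\frac1\alpha+\frac{2\bar\eta}\kappa\le8\sqrt{v\bar\eta}. \tag{16}$$
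Thus an error $o(v)$ in the cost gives an error $o(v)$ relative to the KSP estimator itself, on average over the noise level.

**I.4. The Price of Stability**

Take $\alpha=1-1/L$ with $L>1$. Theorem 1 gives, for every signal, an $L$-Lipschitz estimator whose mean-square error is at most $\mathcal E\big((1-1/L)^2\big)$. No other construction gives a better general guarantee.

**Theorem 3.** *Let $L>1$ and $1-1/L<\beta\le1$. There are $c>0$ and a sequence of signals with $|Z|=a\to\infty$ such that $\mathcal E(\beta^2)=o(a^2)$, while every $L$-Lipschitz estimator based on (1) has mean-square error at least $ca^2$.*

The proof is in Appendix 2.

## II Closure Approximation of the Optimal Estimator

**II.1. Estimation by Repeated Sweeps**

We regard a closure as a rule that assigns to a field $h$ an approximation $s(h)$ of the conditional mean $\nabla W[h]$. We say that it has *accuracy $\delta$ at $h$* if
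$$\Delta(s(h),h)\le\delta. \tag{17}$$
This is a condition on the free energy, and it does not require $s(h)$ to be near $\nabla W[h]$. It holds in either of two situations.

(i) The vector $s(h)$ is the mean of a trial law $Q$ with $H(Q|P_h)\le\delta$. This follows from (7).

(ii) The vector $s(h)$ globally minimizes $\tilde\Gamma[z]-h\cdot z$, where the approximate action $\tilde\Gamma$ need not be convex, and $\tilde W[h']=\sup_z\{h'\cdot z-\tilde\Gamma[z]\}$ is within $\delta/2$ of $W[h']$ for all $h'$. Indeed, these assumptions give $\Gamma\le\tilde\Gamma+\delta/2$, so that
$$\Gamma[s(h)]\le h\cdot s(h)-\tilde W[h]+\delta/2\le h\cdot s(h)-W[h]+\delta.$$

Suppose now that $Z$ takes values in a compact convex set $\mathcal K$ of diameter $d$. Then $\Gamma=+\infty$ outside $\mathcal K$, so (17) forces $s(h)\in\mathcal K$. Starting from any $z_0\in\mathcal K$, set
$$z_{j+1}=z_j+\frac2{j+2}\big[s(\alpha r-\kappa z_j)-z_j\big]. \tag{18}$$
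Each step is an ordinary closure calculation, applied to the modified record $z_j+(r-z_j)/\alpha$.

**Theorem 4.** *Let $Z$ take values in $\mathcal K$, and let $M\ge1$. If the closure has accuracy $\delta$ at the $M$ fields used to compute $z_M$, then in every realization*
$$|z_M-z^\dagger|^2\le|m-z^\dagger|^2+\frac{2\delta}\kappa+\frac{4d^2}{M+2}. \tag{19}$$

*Proof.* Let $\gamma_j=2/(j+2)$ and $s_j=s(h(z_j))$. Taking $x=z_j$ in (9), write
$$\Gamma_*[z]=G_j(z)+\frac\kappa2|z-z_j|^2,\qquad G_j=\Delta(\cdot\,,h(z_j))+c(z_j).$$
The function $G_j$ is convex, and $G_j(z_j)=\Gamma_*[z_j]$. By (17),
$$G_j(s_j)\le c(z_j)+\delta\le G_j(z_*)+\delta\le\Gamma_*[z_*]+\delta.$$
Hence $\epsilon_j=\Gamma_*[z_j]-\Gamma_*[z_*]-\delta$ satisfies
$$\epsilon_{j+1}\le(1-\gamma_j)\epsilon_j+\tfrac12\kappa\gamma_j^2d^2,$$
where the first term on the right is absent for $j=0$. Thus $\epsilon_1\le\kappa d^2/2$. Since $(j+1)/(j+2)^2\le1/(j+3)$, induction gives $\epsilon_j\le2\kappa d^2/(j+2)$ for all $j\ge1$. Now apply (12). $\square$

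In an extended system $d^2$ and $\mathcal E$ are typically proportional to the number of measurements. A closure with $\delta=o(d^2)$ is then enough, and the number of sweeps needed for a given accuracy per measurement does not depend on the size of the system.

**II.2. The Need for the Mean-Field Term**

One might hope that a single sweep of an accurate closure would suffice, at least for typical data and most noise levels. It does not.

**Theorem 5.** *For each large integer $a$ there is a signal with $|Z|\le a$ and $E|Z|^2=1$, together with a closure, having the following properties. For every record and every noise level, the trial law has relative entropy at most $6\log a$ with respect to the exact conditional law. Nevertheless, for every error covariance $I/s$ with $1/4\le s\le1$, the mean of the trial law has mean-square error at least $(1-o(1))a^2$. The optimal error is at most $1$.*

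The proof is in Appendix 2. Inserted into (18) with $\alpha=1/2$ and $M=a^2$, the same closure gives a mean-square error of only $O(\log a)$.

**II.3. Product Closures for Networks**

Consider $N$ units with states $X_i\in\mathbb R^{d_i}$, obeying
$$dX_i=F_i(X_i,U_i)\,dt+dB_i,\qquad U=(U_1,\dots,U_N)=J\phi(X), \tag{20}$$
for $0\le t\le T$, with $T\ge1$. The $B_i$ are independent Brownian motions and $J$ is a matrix. The function $\phi(x)=(\phi_1(x_1),\dots,\phi_N(x_N))$ has $K$ scalar components in all. Fix $\Lambda\ge1$ and $0<\theta\le1$, and assume the following.

**(H1)** The initial states are independent. Each $F_i$ is continuous, and $|F_i(x,u)-F_i(x,u')|\le|u-u'|$. The uncoupled drifts $F_i(\cdot,0)$ are locally Lipschitz, and the uncoupled equations do not explode.

**(H2)** The function $\phi$ is $C^2$, takes values in $[-1,1]^K$, and has Jacobian of operator norm at most $1$. If $L_0$ is the uncoupled generator, every component of $L_0\phi$ is bounded in absolute value by $\Lambda$. The operator norm of $J$ is at most $\Lambda$.

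**(H3)** Individual units have small influence. If $J^{(i)}$ denotes the columns of $J$ that multiply $\phi_i$, then
$$\sum_{i=1}^N\ \max_{|\xi|_\infty\le1}|J^{(i)}\xi|^2\le\theta^6K.$$

**(H4)** Each component of $Z$ depends on the history of a single unit, and $Z$ takes values in a compact convex set $\mathcal K$ of diameter $d$.

There is no smallness condition on $\Lambda$. For example, take scalar double-well units with $F_i(x,u)=x-x^3+u$ and $\phi_i=\tanh$. Let $J=\lambda A/k$, where $A$ is the signed adjacency matrix of any directed graph with in- and out-degrees at most $k$. Then $\Lambda$ depends only on the coupling strength $\lambda$, and (H3) holds whenever $\theta^6\ge\lambda^2/k$.

Nearest-neighbor lattices of such units are also covered. Take as units the cubes of side $\ell$, and keep in $J$ only the bonds between different cubes. Then $\Lambda$ is independent of $\ell$, and (H3) holds with $\theta^6=O(1/\ell)$.

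We now define the closure. For a bounded deterministic field $u(t)$, let $P^u$ be the law of (20) with $U$ replaced by $u$. It is a product of single-unit laws. Write $\|\cdot\|$ for the $L^2$ norm on $[0,T]$.

Let $V$ be the span of the left singular vectors of $J$ with singular values greater than $\theta$. Divide $[0,T]$ into $n=\lceil T/\theta^2\rceil$ equal intervals. The $V$-valued fields that are constant on each interval form a space of dimension $q=n\dim V$. In its ball of radius $\Lambda\sqrt{KT}$ choose a net $\mathcal U$ of mesh $\theta\Lambda\sqrt{KT}$ with
$$|\mathcal U|\le(3/\theta)^q. \tag{21}$$
Such a net exists by the usual volume argument.

Given $h=\alpha^2y$, the trial laws are products $Q=Q_1\otimes\dots\otimes Q_N$ of laws of single-unit histories. Their cost is
$$\tilde F(Q,u)=H(Q|P^u)+\frac1\theta\big\|E_QU-u\big\|^2+\frac{\alpha^2}2E_Q|y-Z|^2. \tag{22}$$
We minimize (22) over $Q$ and $u\in\mathcal U$, to within $\theta KT$, and return $s(h)=z_Q$.

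For fixed $u$, the cost is convex in $(Q_1,\dots,Q_N)$ and involves only single-unit laws. It is a mean-field problem of Eyink's type for uncoupled units, with $u$ playing the role of data for the coupling field.

**Theorem 6.** *Assume (H1)–(H4), and use the closure (22) in the iteration (18). There is a constant $C$, depending only on $\Lambda$, such that in every realization*
$$|z_M-z^\dagger|^2\le|m-z^\dagger|^2+\frac{C\theta}\kappa\big(KT+d^2+|\rho|^2\big)+\frac{4d^2}{M+2}. \tag{23}$$
*In particular, if $p\le C_0KT$ and $d^2\le C_0KT$, then*
$$\frac{E|z_M-Z|^2}{KT}\le\frac{\mathcal E(\alpha^2)}{KT}+C'\Big(\frac\theta\kappa+\frac1M\Big), \tag{24}$$
*where $C'$ depends only on $\Lambda$ and $C_0$.*

The proof is in Appendix 1. The bound is uniform in $N$ and $T$, whether or not the network is multistable or its collective motion is chaotic.

The calculation consists of at most $M(3/\theta)^q$ convex problems. This number is independent of $N$ whenever $\dim V$ is bounded. That is the case for dense networks, where the Hilbert-Schmidt norm of $J$ is bounded, and for good expanders. The number grows exponentially with $T$, however, and we do not claim that enumerating $\mathcal U$ is efficient for long records.

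## III Conclusion

The mean-field condition was introduced in [4] as a suboptimal substitute for exact conditioning. With the weights (3) it has a different function: it converts accuracy of a free energy into accuracy of an estimate. The cost is an amplification of the measurement error by $1/\alpha$, which is the least possible at the resulting Lipschitz constant.

For bounded measured variables, a closure therefore need only be shown to give the correct free energy to leading order. We have verified this for networks satisfying (H1)–(H4), without restricting the total coupling strength.

Our mean-square results concern the measured variables, with finitely many Gaussian measurements. The time-uniform network bound concerns smoothing. We have not proved its analogue for recursive filtering, nor for unbounded quadratic couplings such as those of fluid turbulence.

## A Appendices

**Appendix 1: Accuracy of the Product Closure**

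We prove Theorem 6. Constants $C$ depend only on $\Lambda$. Since $|U|\le\Lambda\sqrt K$, the laws $P$ and $P^u$ are obtained from the uncoupled law by bounded changes of drift.

We use the following form of Girsanov's theorem [16]. Let $P'$ be one of these laws, with driving Brownian motion $B$, and suppose that $H(Q|P')<\infty$. Then there is an adapted process $\beta$ such that $B-\int\beta\,dt$ is a $Q$-Brownian motion and
$$\tfrac12E_Q\|\beta\|^2\le H(Q|P'). \tag{25}$$

*Step 1: Change of drift.* Let $P',P''$ be the laws $P,P^u$ in either order. Their drifts differ by a bounded process $w$, and $|w|\le|U-u|$ by (H1). Girsanov's formula and (25) give
$$H(Q|P'')=H(Q|P')+E_Q\int_0^T\big(-w\cdot\beta+\tfrac12|w|^2\big)dt.$$
We have $-w\cdot\beta\le\frac\theta2|\beta|^2+\frac1{2\theta}|w|^2$ and $\theta\le1$. Therefore
$$H(Q|P'')\le(1+\theta)H(Q|P')+\theta^{-1}E_Q\|U-u\|^2. \tag{26}$$

Fix $y$ and put $\nu=P_{\alpha^2y}$. Define
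$$F(Q)=H(Q|P)+\frac{\alpha^2}2E_Q|y-Z|^2,\qquad f=-\log E_P\,e^{-\frac{\alpha^2}2|y-Z|^2}\ge0.$$
Then $F(Q)=f+H(Q|\nu)$. In particular, $F(\nu)=f$ and $H(\nu|P)\le f$.

*Step 2: The closure does not underestimate the cost.* Under a product law $Q$ the vectors $J^{(i)}\phi_i(X_i(t))$ are independent. Hence (H3) gives
$$E_Q\|U-u\|^2\le\|E_QU-u\|^2+\theta^6KT.$$
Applying (26) with $P'=P^u$ and $P''=P$, we obtain
$$F(Q)\le(1+\theta)\tilde F(Q,u)+\theta^5KT. \tag{27}$$

*Step 3: The coupling field is close to the net.* Averaging $|J^{(i)}\xi|^2$ over sign vectors $\xi$ shows that (H3) implies $\|J\|_{\rm HS}^2\le\theta^6K$. Therefore $\dim V\le\theta^4K$. Since $n\le2T/\theta^2$, we have $q\le2\theta^2KT$, and (21) gives
$$\log|\mathcal U|\le2\theta^2KT\log(3/\theta)\le6\theta KT. \tag{28}$$

Let $\tau\le\theta^2$ be the length of the time intervals, and let $\underline t$ be the left endpoint of the interval containing $t$. Under $\nu$, Itô's formula reads
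$$d\phi(X)=(g+\nabla\phi\,\beta)\,dt+\nabla\phi\,d\tilde B.$$
Here $\tilde B$ is a $\nu$-Brownian motion and $E_\nu\|\beta\|^2\le2f$, by (25). Also $|g|\le|L_0\phi|+|U|\le2\Lambda\sqrt K$ and $\|\nabla\phi\|_{\rm HS}^2\le K$. Consequently
$$E_\nu|\phi(X(t))-\phi(X(\underline t))|^2\le3\Big(4\Lambda^2K\tau^2+\tau E_\nu\!\int_{\underline t}^{\underline t+\tau}|\beta|^2+K\tau\Big).$$
Integrating over $t$ gives
$$E_\nu\int_0^T|U(t)-U(\underline t)|^2dt\le C\theta^2(KT+f).$$

Let $\Pi$ be the orthogonal projection onto $V$, so that $|U-\Pi U|\le\theta\sqrt K$. The field $t\mapsto\Pi U(\underline t)$ lies in the ball covered by $\mathcal U$. Let $u(X)$ be a nearest point of the net, with ties broken in a fixed order. The triangle inequality now gives
$$E_\nu\|U-u(X)\|^2\le C\theta^2(KT+f). \tag{29}$$

*Step 4: A good trial law exists.* For each $u\in\mathcal U$ with $\pi_u=\nu\{u(X)=u\}>0$, let $\nu^u$ be $\nu$ conditioned on that event. Let $Q^u$ be the product of the single-unit marginals of $\nu^u$.

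The expectations of $U$ and of $|y-Z|^2$ depend only on those marginals, the latter by (H4). Since $P^u$ is a product, $H(Q^u|P^u)\le H(\nu^u|P^u)$. We apply (26) with $P'=P$ and $P''=P^u$, and Jensen's inequality to the middle term of (22). The result is
$$\tilde F(Q^u,u)\le(1+\theta)H(\nu^u|P)+\frac2\theta E_{\nu^u}\|U-u\|^2+\frac{\alpha^2}2E_{\nu^u}|y-Z|^2.$$
Moreover,
$$\sum_u\pi_uH(\nu^u|P)=H(\nu|P)-\sum_u\pi_u\log\pi_u\le H(\nu|P)+\log|\mathcal U|.$$
Averaging over $u$ and using (28) and (29), we find
$$\inf\tilde F\le\sum_u\pi_u\tilde F(Q^u,u)\le f+C\theta(KT+f). \tag{30}$$

*Step 5: Conclusion.* The closure returns a pair within $\theta KT$ of this infimum. By (27) and (30), its trial law satisfies
$$H(Q|\nu)=F(Q)-f\le C\theta(KT+f). \tag{31}$$

At step $j$ of (18) we have $\alpha y=r-(1-\alpha)z_j$, so that
$$\alpha(y-Z)=\rho+z^\dagger-\big[(1-\alpha)z_j+\alpha Z\big].$$
Both $z^\dagger$ and the bracket lie in $\mathcal K$. Hence $f\le\frac12(|\rho|+d)^2\le|\rho|^2+d^2$.

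By (7) and (31), the closure has accuracy $\delta=C\theta(KT+d^2+|\rho|^2)$ at every field used. Theorem 4 gives (23), and taking expectations gives (24). $\square$

**Appendix 2: Two Examples**

Both examples are built from the classical model of orthogonal signals. We write $e_j$ for the coordinate vectors and $G$ for a standard Gaussian vector.

*Proof of Theorem 3.* Choose $1-1/L<\gamma_0<\gamma_1<\beta$. Let $p\to\infty$, put $a=\sqrt{2\log p}/\gamma_1$, and let $Z=ae_I$ with $I$ uniform on $\{1,\dots,p\}$.

A record with error covariance $I/\beta^2$ is equivalent to $\beta Z+G$. With probability tending to one, its $I$th coordinate exceeds $(\beta+\gamma_1)a/2$ and no other coordinate does. Selecting the largest coordinate therefore shows that $\mathcal E(\beta^2)=o(a^2)$.

Let $g$ be an $L$-Lipschitz estimator. Projecting onto the ball of radius $a$ increases neither its error nor its Lipschitz constant, so we may assume $|g|\le a$. By a change of measure,
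$$E\,g_I(\gamma_0Z+G)=\frac1p\sum_jE\big[g_j(G)\,e^{\gamma_0aG_j-\gamma_0^2a^2/2}\big].$$
The events $G_j>\gamma_0a+\sqrt a$ contribute at most $a\,{\rm Prob}(G_1>\sqrt a)=o(a)$.

Let $w_j$ be the exponential factor restricted to the complementary event. Then $Ew_j\le1$ and $w_j\le b:=\exp(\gamma_0^2a^2/2+a^{3/2})$, so $Ew_j^2\le b$. By the Cauchy-Schwarz inequality, the remaining contribution is at most
$$\frac ap\,E|w|\le a\sqrt{b/p}=o(a),$$
because $p=\exp(\gamma_1^2a^2/2)$.

The Lipschitz condition now gives $E\,g_I(Z+G)\le L(1-\gamma_0)a+o(a)$, uniformly in $g$. Since $L(1-\gamma_0)<1$,
$$E|g(r)-Z|^2\ge\big(1-L(1-\gamma_0)-o(1)\big)^2a^2.\qquad\square$$

*Proof of Theorem 5.* Divide the coordinates into groups $k=1,\dots,a$ of sizes $n_k=\lceil k^2e^{k^2/2}\rceil$. For each $j$ in group $k$, let $Z=ae_j$ with probability $1/(a^3n_k)$. Let $Z=0$ with the remaining probability $1-a^{-2}$. Then $E|Z|^2=1$, so the optimal error is at most $1$.

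The closure is defined as follows. If some nonzero value of $Z$ has conditional probability at least $a^{-6}$, it returns the point mass at the first such value. Otherwise it returns the exact conditional law. Its relative entropy is always at most $6\log a$.

Suppose that $Z=0$, so that $r=G/\sqrt s$. Put $b=a\sqrt s\in[a/2,a]$ and $k=\lceil b\rceil$. The likelihood ratio of $ae_j$ against $0$ is $\exp(bG_j-b^2/2)$.

Since $n_k\,{\rm Prob}(G_1\ge k)\ge ck\to\infty$, with probability tending to one some $j$ in group $k$ has $G_j\ge k$. Its prior probability times its likelihood ratio is then at least
$$\frac{e^{bk-b^2/2}}{a^3n_k}\ge\frac{e^{-(k-b)^2/2}}{2k^2a^3}\ge\frac{e^{-1/2}}{2a^5}.$$
The normalizing constant in Bayes' formula has expectation one. By Markov's inequality, it is at most $\sqrt a$ with probability tending to one.

Hence, for large $a$ and with probability tending to one, some nonzero value has conditional probability at least $a^{-6}$. The closure then returns a point at distance $a$ from the truth. All these estimates are uniform in $1/4\le s\le1$, and $Z=0$ has probability $1-o(1)$. The mean-square error is therefore at least $(1-o(1))a^2$. $\square$
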